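\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tl}{\underline{t}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{Non-Monotone Line Search Finds Near-Global Minimizers of Functions with Spurious Local Minima}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove global optimality guarantees for Metropolis-based non-monotone line-search methods. The objective is a smooth funnel plus a fine symmetric ripple, as in the Rastrigin and Griewank functions, and need not be separable. The methods use exact steepest-descent directions, with no added noise, smoothing or restarts. If the relaxation term decays like $k^{-\theta}$ with $\theta<1$ and the ripple is fine enough, then $\mathcal{O}(\epsilon^{-1/\theta})$ evaluations suffice to get within $\epsilon$ of the global minimum value, regardless of the number of local minimizers. In the fine-ripple limit, convergence for every ripple strength holds for $\theta\leq 1$ and fails for $\theta>1$. We also exhibit smooth functions on $\R^{n}$ on which the method of Aminifard and Grapiglia needs a number of evaluations independent of $n$, while the Armijo, Grippo-Lampariello-Lucidi and Zhang-Hager line searches need exponentially many restarts.
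\end{abstract}

\section{Introduction}

This work concerns the global solution of the problem
\begin{equation}
\min_{x\in\R^{n}}\ f(x),\qquad f(x)=h(x)+\delta\,\psi(x/\delta),
\label{eq:problem}
\end{equation}
where the \emph{funnel} $h$ has a single stationary point, the \emph{ripple} $\psi$ is bounded and oscillatory, and $\delta>0$ is small. Only $f$ and $\nabla f$ can be evaluated. The gradient of the second term does not shrink with $\delta$ and may be much larger than $\nabla h$. Hence $f$ can have on the order of $\delta^{-n}$ local minimizers, most of them far from optimal. After rescaling, the Rastrigin function is \eqref{eq:problem} with $h(x)=\frac12\|x\|^{2}$, $\psi(y)=\sum_{i}(1-\cos y_{i})$ and $\delta=1/(20\pi^{2})$. The Griewank function has the same $h$, with $\psi(y)=1-\prod_{i}\cos(y_{i}/\sqrt{i})$ and $\delta=1/2000$.

Non-monotone line searches have been proposed as a cheap alternative to multi-start on such problems. With $g_{k}=\nabla f(x_{k})$, they accept a trial point $x_{k}^{+}=x_{k}-tg_{k}$ when the relaxed Armijo condition \cite{Sachs}
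\begin{equation}
f(x_{k}^{+})\leq f(x_{k})-\rho t\|g_{k}\|^{2}+\nu
\label{eq:armijo}
\end{equation}
holds. In the classical rules \cite{GLL,ZH}, $f(x_{k})+\nu$ is a maximum or an average of earlier function values. Grapiglia and Sachs \cite{GS} imitated the Metropolis rule by taking
\begin{equation}
\nu=\sigma\exp\left(-\max\left\{\theta,\,f(x_{k}^{+})-f(x_{k})\right\}\ln(k+1)\right),
\label{eq:GS}
\end{equation}
with $\sigma,\theta>0$. Aminifard and Grapiglia \cite{AG} introduced the dimensionally consistent variant
\begin{equation}
\nu=\sigma\exp\left(-\max\left\{\theta,\,\frac{f(x_{k}^{+})-f_{l(k)}}{\rho t\|g_{k}\|^{2}}\right\}\ln(k+1)\right),
\label{eq:AG}
\end{equation}
where $f_{l(k)}=\max_{0\leq j\leq\min\{k,M\}}f(x_{k-j})$. Both terms are bounded by the plain threshold
\begin{equation}
\nu=\nu_{k}:=\sigma(k+1)^{-\theta}.
\label{eq:T}
\end{equation}
In the experiments of \cite{AG,GS}, these rules find lower minima than the classical ones. The accompanying theory, however, only concerns stationarity: $\|g_{k}\|\leq\epsilon$ is reached in $\mathcal{O}(\epsilon^{-2})$ iterations if $\theta>1$, and in $\mathcal{O}(\epsilon^{-2/\theta})$ if $\theta<1$ \cite{AG}. The slower rate is interpreted there as the price of exploration. To our knowledge, it has not been proved that anything is gained for this price.

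Existing global guarantees concern other algorithms. Threshold accepting converges when its proposals cover the whole domain \cite{GerberBornn}. Nearly convex functions can be minimized by random smoothing \cite{Jin,Risteski}, and certain block-separable functions by noisy gradient steps \cite{Ozgul}. Gradient descent with a large fixed step can escape a sharp well when one-point strong convexity holds elsewhere \cite{Mohtashami}. Analyses of line searches with inexact gradients typically require the error to be small relative to the true gradient, or to the target accuracy, with sufficient probability \cite{Berahas,Paquette}. This fails when $\nabla f$ is viewed as an estimate of $\nabla h$. The closest work is that of Kong and Tao \cite{KongTao}, to whom we owe the idea that long gradient steps on \eqref{eq:problem} behave like stochastic gradient steps on $h$. They consider a fixed step size, assume that suitable invariant distributions exist, and give no convergence rate for the deterministic iteration.

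Here we prove three results about the line search itself.
\begin{itemize}
\item For $\theta<1$ and a fine enough ripple, the \emph{global} optimality gap after $K$ iterations is $\mathcal{O}(K^{-\theta})$ in probability (Theorem \ref{thm:main}). For periodic ripples, this holds as $\delta\to0$. For random ripples the bound is non-asymptotic, and in high dimension it holds until the gap is comparable to the depth of the wells. Rules \eqref{eq:GS} and \eqref{eq:T} are covered for all $n\geq2$. For \eqref{eq:AG} there is an additional failure probability, which for the Rastrigin ripple is exponentially small in $n$.
\item Convergence persists at $\theta=1$, but for $\theta>1$ a steep ripple keeps the iterates near the starting point in the limit $\delta\to0$ (Theorem \ref{thm:summable}).
\item Rule \eqref{eq:AG} can be exponentially faster than multi-start with the monotone rule or with the rules of \cite{GLL,ZH} (Theorem \ref{thm:separation}).
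\end{itemize}

Section 2 describes the method and proves the first two results. Section 3 contains the comparison with the other line searches.

\section{The Method and its Global Optimality Guarantees}

We begin with the reason to expect a global guarantee. Suppose that the ripple gradient has size $G$ and dominates $\nabla h$. Over a long step, the change in $f$ is then small compared with $t\|g_{k}\|^{2}$, and \eqref{eq:armijo} becomes roughly $t\leq\nu_{k}/(\rho G^{2})$. So the relaxation term acts as a learning rate. As long as the steps are much longer than $\delta$, successive ripple gradients are nearly independent, and we expect a stochastic gradient method on $h$, which reaches the minimizer when $\sum_{k}\nu_{k}=\infty$.

Two things must be proved. First, the independence has to be produced by a deterministic iteration. Second, backtracking makes the step size depend on the current ripple gradient, and the resulting bias could point uphill.

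The method is Algorithm 1 of \cite{AG} with $d_{k}=-\nabla f(x_{k})$ and a choice of relaxation term.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Steepest descent with a relaxed Armijo line search
\\[0.1cm]
\noindent\textbf{Step 0.} Choose $x_{0}\in\R^{n}$, $\alpha_{0},\sigma,\theta>0$, $\beta\in(0,1)$, $\rho\in(0,\frac12)$ and $M\geq1$. Set $k:=0$.
\\[0.1cm]
\noindent\textbf{Step 1.} Evaluate $g_{k}=\nabla f(x_{k})$ and set $i:=0$.
\\[0.1cm]
\noindent\textbf{Step 2.1.} Let $t=\beta^{i}\alpha_{k}$ and $x_{k}^{+}=x_{k}-tg_{k}$. Obtain $\nu$ from \eqref{eq:GS}, \eqref{eq:AG} or \eqref{eq:T}, with $\nu=\nu_{k}$ if $g_{k}=0$.
\\[0.1cm]
\noindent\textbf{Step 2.2.} If \eqref{eq:armijo} fails, set $i:=i+1$ and return to Step 2.1.
\\[0.1cm]
\noindent\textbf{Step 3.} Put $i_{k}=i$, $t_{k}=t$, $x_{k+1}=x_{k}^{+}$ and $\alpha_{k+1}=t_{k}/\beta$. Set $k:=k+1$ and return to Step 1.
\end{mdframed}

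We take $n\geq2$ and make three assumptions.
\\[0.2cm]
\noindent\textbf{A1.} The function $h$ is $C^{2}$, satisfies $\|\nabla^{2}h\|\leq L$, and attains its minimum value $h^{*}$ at a single point. For some $\mu\in(0,L]$, we have $\|\nabla h(x)\|^{2}\geq2\mu(h(x)-h^{*})$ for all $x$. The starting point $x_{0}$ has a density with bounded support.
\\[0.2cm]
\noindent\textbf{A2.} The function $\psi$ is $C^{2}$, with $0\leq\psi\leq D$ and $\|\nabla\psi\|\leq G$, and one of the following holds.
\begin{itemize}
\item[(P)] $\psi$ is even and periodic with respect to a full-rank lattice, and $\nabla^{2}\psi$ is nonsingular almost everywhere. We put $(v,\zeta)=(0,\nabla\psi(Y))$, where $Y$ is uniform on a period cell.
\item[(R)] $\psi$ is a random field independent of $x_{0}$, whose law is invariant under translations and under $y\mapsto-y$. The restrictions of $(\psi,\nabla\psi)$ to two sets at distance greater than $\ell$ are independent. We put $(v,\zeta)=(\delta\psi(0),\nabla\psi(0))$.
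\end{itemize}
\noindent\textbf{A3.} With $q(s)=\sup_{w\in\R^{n}}\PP(\|\zeta-w\|\leq s)$, there is $G_{0}>0$ such that $q(G_{0})\leq\beta^{2}(1-\beta)/4$.
\\[0.2cm]
In both cases, $(v,\zeta)$ and $(v,-\zeta)$ have the same law, and $G_{0}\leq G$. In case (P), $\zeta$ has a density, so $q(s)\to0$ as $s\to0$ and A3 is automatic. The Rastrigin and Griewank ripples satisfy (P), since they are analytic with a nonsingular Hessian at the origin.

We first study a \emph{noisy model} of Algorithm 1. In this model, each evaluated point $x$ (the starting point or a trial point) receives a new independent copy of $(v,\zeta)$, and the algorithm uses $h(x)+v$ and $\nabla h(x)+\zeta$ in place of $f(x)$ and $\nabla f(x)$. We write $\zeta_{k}$ for the copy of $\zeta$ attached to $x_{k}$. For $\theta\in(0,1]$ and a number of iterations $K\geq1$, define
\begin{equation}
\bar{t}=\frac{\theta\rho(1-2\rho)}{2L},\qquad
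\tl_{k}=\beta\min\left\{\alpha_{0},\bar{t},\frac{\nu_{k}}{G^{2}}\right\},\qquad
N=2K+\left\lceil\log_{1/\beta}\frac{\alpha_{0}}{\tl_{K}}\right\rceil.
\label{eq:constants}
\end{equation}
Call a relaxation rule \emph{regular} if $0\leq\nu\leq\nu_{k}$, with $\nu=\nu_{k}$ whenever $\tl_{k}\leq t\leq\bar{t}$.

The first lemma shows that any uphill bias caused by backtracking is of second order. We pair $\zeta_{k}$ with $-\zeta_{k}$, a device familiar from the analysis of gradient clipping \cite{Chen}. The point is that, for $\rho<\frac12$, the Armijo test favors the sign that is better for $h$.

\begin{lemma}
\label{lem:drift}
Suppose that A1--A3 hold, $\theta\in(0,1]$ and $0\leq v\leq\nu_{K}/2$. In the noisy model with a regular rule, the first $K$ iterations evaluate at most $N$ points. For every $k<K$, we have $t_{k}\geq\tl_{k}$ and
\begin{equation}
\E[h(x_{k+1})-h(x_{k})]\leq-\rho\,\tl_{k}\,\E\|\nabla h(x_{k})\|^{2}+\frac{2\nu_{k}}{\bar{t}}\,\E\alpha_{k}.
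\label{eq:drift}
\end{equation}
\end{lemma}

\begin{proof}
Write $a=\nabla h(x_{k})$. For $g=a+\zeta_{k}$, let
\[
E(t,g)=h(x_{k}-tg)-h(x_{k})+\rho t\|g\|^{2}.
\]
The test \eqref{eq:armijo} reads $E(t,g)+\Delta\leq\nu$, where $\Delta$ is a difference of two copies of $v$, so $|\Delta|\leq\nu_{k}/2$. If $t\leq\tl_{k}/\beta$, then $Lt\leq1-2\rho$, and A1 gives
\begin{equation}
E(t,g)\leq-t\langle a,g\rangle+\frac{t}{2}\|g\|^{2}=\frac{t}{2}\left(\|\zeta_{k}\|^{2}-\|a\|^{2}\right)\leq\frac{\nu_{k}}{2}.
\label{eq:pass}
\end{equation}
Thus every trial step in $[\tl_{k},\tl_{k}/\beta]$ passes. Since $\tl_{k}$ is non-increasing, induction gives $\alpha_{k}\geq\tl_{k}/\beta$ and $t_{k}\geq\tl_{k}$. The number of evaluated points is $1+\sum_{k<K}(i_{k}+1)=1+2K+\log_{1/\beta}(\alpha_{0}/\alpha_{K})\leq N$.

The vector $\zeta_{k}$ is not used before $x_{k}$ has been accepted. Hence changing its sign, and leaving all other random inputs unchanged, preserves the joint law of the inputs and does not affect $x_{k}$ or $\alpha_{k}$. Label the two possible gradients as $g^{\pm}=a\pm z$, where $z\in\{\zeta_{k},-\zeta_{k}\}$ is chosen so that $m=\langle a,z\rangle\geq0$. Let $t^{\pm}$ be the accepted steps and $\phi^{\pm}$ the resulting changes of $h$. It suffices to bound $\bar{\phi}=(\phi^{+}+\phi^{-})/2$. Acceptance implies
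\begin{equation}
\rho t^{\pm}\|g^{\pm}\|^{2}\leq2\nu_{k}-\phi^{\pm}.
\label{eq:accept}
\end{equation}
If $\alpha_{k}>\bar{t}$, then \eqref{eq:accept} and $\|g^{+}\|^{2}+\|g^{-}\|^{2}\geq2\|a\|^{2}$ yield
\begin{equation}
\bar{\phi}\leq-\rho\,\tl_{k}\|a\|^{2}+2\nu_{k}\alpha_{k}/\bar{t}.
\label{eq:pair}
\end{equation}

Now let $\alpha_{k}\leq\bar{t}$, so that every test in this iteration uses $\nu=\nu_{k}$. With $Q^{\pm}=\frac{L}{2}(t^{\pm})^{2}\|g^{\pm}\|^{2}$, we have
\begin{equation}
2\bar{\phi}\leq-(t^{+}+t^{-})\|a\|^{2}+(t^{-}-t^{+})m+Q^{+}+Q^{-}.
\label{eq:sum}
\end{equation}
If $t^{-}>t^{+}$, then $t=t^{-}$ was rejected for $g^{+}$ and accepted for $g^{-}$, with the same $\Delta$. Using $\|g^{+}\|^{2}=\|g^{-}\|^{2}+4m$ and $2Lt\leq1-2\rho$, we get
\[
0<E(t,g^{+})-E(t,g^{-})\leq-2(1-2\rho)tm+2Q^{-}+2Lt^{2}m\leq-(1-2\rho)tm+2Q^{-}.
\]
So $(t^{-}-t^{+})m\leq2Q^{-}/(1-2\rho)$ in all cases. By \eqref{eq:accept}, $Q^{\pm}\leq\frac{L\alpha_{k}}{2\rho}(2\nu_{k}-\phi^{\pm})$. Substituting in \eqref{eq:sum} gives
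\[
\bar{\phi}\leq-\tl_{k}\|a\|^{2}+\lambda(2\nu_{k}-\bar{\phi}),\qquad\lambda=\frac{3L\alpha_{k}}{2\rho(1-2\rho)}\leq\frac{\alpha_{k}}{\bar{t}}\leq1.
\]
Since $1/(1+\lambda)\geq\rho$, inequality \eqref{eq:pair} holds again. Taking expectations proves \eqref{eq:drift}.
\end{proof}

The algorithm puts no cap on $\alpha_{k}$. The next lemma controls it together with the optimality gap $H_{k}=\E[h(x_{k})-h^{*}]$.

\begin{lemma}
\label{lem:rate}
Under the hypotheses of Lemma \ref{lem:drift},
\begin{equation}
H_{K}\leq C\sigma K^{-\vartheta},
\label{eq:rate}
\end{equation}
where $\vartheta=\theta$ if $\theta<1$, and $\vartheta\in(0,1)$ if $\theta=1$. The constants $C$ and $\vartheta$ depend only on $\beta$, $\rho$, $\theta$, $L/\mu$, $L\alpha_{0}$, $G/G_{0}$, $L\sigma/G^{2}$ and an upper bound for $H_{0}/\sigma$.
\end{lemma}

\begin{proof}
For $s>0$, let $S_{k}=\E[\alpha_{k}\mathbf{1}\{\|g_{k}\|\leq s\}]$. A trial point is determined before its copy of $\zeta$ is drawn, so its noisy gradient has norm at most $s$ with conditional probability at most $q(s)$. If trial $i$ is accepted, then $\alpha_{k+1}=\beta^{i-1}\alpha_{k}$. Summing over $i$, and also using $t_{k}\leq\alpha_{k}$, we obtain
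\begin{equation}
S_{k+1}\leq\frac{q(s)}{\beta(1-\beta)}\,\E\alpha_{k},\qquad
\E t_{k}\leq S_{k}+\frac{\E[t_{k}\|g_{k}\|^{2}]}{s^{2}}.
\label{eq:small}
\end{equation}
These two inequalities hold for any relaxation rule.

Take $s=G_{0}$, $U_{k}=\E\alpha_{k}+2S_{k}/\beta$ and $b=1/(\beta\rho G_{0}^{2})$. Then $U_{0}\leq3\alpha_{0}/\beta$. From \eqref{eq:small}, A3 and \eqref{eq:accept},
\[
U_{k+1}+bH_{k+1}\leq\tfrac12U_{k}+bH_{k}+2b\nu_{k}.
\]
From \eqref{eq:drift} and A1, with $e_{k}=2\mu\rho\,\tl_{k}\leq\frac14$,
\[
H_{k+1}\leq(1-e_{k})H_{k}+2\nu_{k}U_{k}/\bar{t}.
\]
Define $W_{k}=H_{k}+8\nu_{k}(U_{k}+bH_{k})/\bar{t}$ and $\Gamma=1+8b\sigma/\bar{t}$. As $\nu_{k+1}\leq\nu_{k}\leq\sigma$,
\[
W_{k+1}\leq W_{k}-e_{k}H_{k}-\frac{2\nu_{k}U_{k}}{\bar{t}}+\frac{16b\nu_{k}^{2}}{\bar{t}}
\leq\left(1-\frac{e_{k}}{\Gamma}\right)W_{k}+\frac{2\Gamma\sigma}{(k+1)^{2\theta}}.
\]
This is a standard recursion of stochastic approximation \cite{Chung}. With $c=e_{0}/\Gamma$, we have $e_{k}/\Gamma\geq c(k+1)^{-\theta}$, and so
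\[
H_{K}\leq W_{0}\exp\Big(-c\sum_{j=1}^{K}j^{-\theta}\Big)+2\Gamma\sigma\sum_{k=1}^{K}k^{-2\theta}\exp\Big(-c\sum_{j=k+1}^{K}j^{-\theta}\Big).
\]
If $\theta<1$, the first term and the terms with $k\leq K/2$ contribute $\mathcal{O}(\sigma Ke^{-cK^{1-\theta}/2})$. The others contribute at most
\[
2\Gamma\sigma(K/2)^{-2\theta}\sum_{j\geq0}e^{-cjK^{-\theta}}=\mathcal{O}(\sigma K^{-\theta}).
\]
If $\theta=1$, the whole expression is $\mathcal{O}(\sigma K^{-c})$, because $\sum_{k}k^{c-2}<\infty$. Finally, $c$, $\Gamma$ and our bound on $W_{0}/\sigma$ depend only on the listed quantities.
\end{proof}

We now show that the actual algorithm follows the noisy model. In the periodic case, the only randomness is in $x_{0}$. We cut its distribution into small pieces, each of which is stretched over many periods by a single step. Arguments of this type are used for strongly expanding maps; see, e.g., \cite{Blumenthal}.

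\begin{lemma}
\label{lem:periodic}
Suppose that A1 and A2(P) hold. Fix $K$, $\theta>0$ and one of the rules \eqref{eq:GS}--\eqref{eq:T}. As $\delta\to0$, the vector $(x_{0},\ldots,x_{K},i_{0},\ldots,i_{K-1})$ generated by Algorithm 1 converges in distribution to the one generated by the noisy model.
\end{lemma}

\begin{proof}
\emph{Step 1: prescribed step sizes.} Fix $t_{0},\ldots,t_{K-1}>0$ and consider the recursion
\begin{equation}
x_{k+1}=x_{k}-t_{k}(\nabla h(x_{k})+z_{k}),\qquad z_{k}=\nabla\psi(x_{k}/\delta).
\label{eq:fixed}
\end{equation}
We claim that, for every density of $x_{0}$, the vector $(x_{0},z_{0},\ldots,z_{K-1})$ converges in distribution to $x_{0}$ followed by $K$ independent copies of $\zeta$.

We measure the distance between laws in the bounded Lipschitz metric. Both laws are Lipschitz functions of the density in $L^{1}$, uniformly in $\delta$. So it suffices to treat continuous densities with compact support. For the same reason, the convergence, once proved, is uniform over relatively compact sets of densities in $L^{1}$.

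For $K=1$, the claim is the weak convergence of rapidly oscillating periodic functions to their means. Assume it for $K-1$, and let $\eta\in(0,\frac14)$. Choose $b>0$ such that the smallest singular value of $\nabla^{2}\psi(Y)$ is at most $2b$ with probability less than $\eta$. Then choose $r\leq\eta$ such that $\nabla^{2}\psi$ varies by at most $\eta b$ on every cube of side $r$.

Partition $\R^{n}$ into cubes of side $r\delta$. Up to an $o(1)$ error in $L^{1}$, the density of $x_{0}$ is constant on each cube. Call the cube with center $c$ \emph{good} if the smallest singular value of $B=\nabla^{2}\psi(c/\delta)$ is at least $b$. Then $x_{0}$ lies in a good cube with probability at least $1-\eta-o(1)$.

Condition on such a cube, and write $x_{0}=c+r\delta u$ with $u$ uniform on $\mathcal{C}=[-\frac12,\frac12]^{n}$. Let $c'$ be the image of $c$ under one step. Then $x_{1}=c'-t_{0}rB\,\Phi(u)$, where $\Phi(0)=0$ and
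\[
\Phi'(u)=B^{-1}\left[\nabla^{2}\psi(x_{0}/\delta)-\delta\left(t_{0}^{-1}I-\nabla^{2}h(x_{0})\right)\right].
\]
For small $\delta$, we have $\|\Phi'-I\|\leq2\eta$. Thus $\Phi$ is injective, $\Phi(\mathcal{C})\subset(1+2\eta\sqrt{n})\mathcal{C}$, and the density of $\Phi(u)$ is at most $(1-2\eta)^{-n}$. Consequently, the conditional law of $x_{1}$ is within $\mathcal{O}(\eta)$ in total variation of the uniform law on $c'-t_{0}rB\mathcal{C}$.

The points $c'$ are bounded, and the matrices $B$ lie in a compact set of nonsingular matrices. So these uniform densities lie in a compact subset of $L^{1}$ that does not depend on $\delta$. By the induction hypothesis, the conditional law of $(z_{1},\ldots,z_{K-1})$ is within $\mathcal{O}(\eta)+o(1)$ of the product law, uniformly over good cubes. Moreover, $(x_{0},z_{0})$ varies by $\mathcal{O}(\eta)$ on each cube. We average over cubes, apply the case $K=1$ to $(x_{0},z_{0})$, and let first $\delta\to0$ and then $\eta\to0$. This proves the claim.

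\emph{Step 2: ties have probability zero.} Replace $z_{k}$ in \eqref{eq:fixed} by independent copies of $\zeta$, and $f$ by $h$ in the tests. Then $x_{k}$ has a density. Given the past, so does the trial point $y=x_{k}-tg_{k}$, for any fixed $t$.

For each of the three rules, equality in \eqref{eq:armijo} implies $\Theta(h(y),\|y-x_{k}\|^{2})=0$. Here $\Theta$ is one of at most two smooth functions on $\R\times(0,\infty)$, determined by the past, with $\partial_{1}\Theta\geq1$. The gradient of a $C^{1}$ function vanishes almost everywhere on its zero set. Hence $\nabla h(y)$ is parallel to $y-x_{k}$ for almost every tie point $y$. By A1, for all but one $y$, this confines $x_{k}$ to a line, which is a null set because $n\geq2$. By Fubini's theorem, ties have probability zero.

\emph{Step 3: backtracking.} Fix $(i_{0},\ldots,i_{K-1})$, which determines $t_{0},\ldots,t_{K-1}$. Algorithm 1 selects these indices exactly when finitely many tests along \eqref{eq:fixed} have prescribed outcomes. Each test is the sign of a function of $(x_{0},z_{0},\ldots,z_{K-1})$ and of finitely many values of $\delta\psi$. These values tend to zero uniformly, and the function is continuous wherever all $g_{k}\neq0$.

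By Steps 1 and 2 and the continuous mapping theorem, the law of the iterates, restricted to this choice of indices, converges to its counterpart in the noisy model. In that model, backtracking terminates almost surely, because $v=0$, $g_{k}\neq0$, and $\nu$ stays bounded away from zero as $t\to0$. So the limiting probabilities of the countably many index sequences add up to one, and the lemma follows.
\end{proof}

For random ripples, the two runs can be made to agree exactly. We say that a \emph{return} occurs when an evaluated point is within distance $\ell\delta$ of an earlier one.

\begin{lemma}
\label{lem:random}
Suppose that A1 and A2(R) hold. Algorithm 1 and its noisy model can be coupled so that they agree until the first return. Under the hypotheses of Lemma \ref{lem:drift}, the probability of a return in the first $K$ iterations of the noisy model is at most
\begin{equation}
e(\delta)=2N^{3}\,q\left(\frac{\ell\delta}{(1-\beta)\tl_{K}}\right).
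\label{eq:return}
\end{equation}
\end{lemma}

\begin{proof}
Let $y_{1},y_{2},\ldots$ be the points evaluated by Algorithm 1, and record both $f$ and $\nabla f$ at each of them. Fix a grid of cubes of diameter $\eta$ and a finite union $A$ of its cubes. Consider the event that $y_{1},\ldots,y_{j-1}$ occupy exactly the cubes of $A$. This event, and on it the recorded data and $y_{j}$, are determined by $x_{0}$ and the restriction of $(f,\nabla f)$ to $A$. They are therefore independent of its restriction to $\{x:\dist(x,A)\geq\ell\delta+\eta\}$.

If $y_{j}$ belongs to this set, translation invariance shows that $(\delta\psi(y_{j}/\delta),\nabla\psi(y_{j}/\delta))$ has the conditional law of $(v,\zeta)$. Summing over $A$ and letting $\eta\to0$, we see that this holds whenever $y_{j}$ is not a return. This gives the coupling.

Now consider the $j$th point $y_{j}$ evaluated in the noisy model, $j\leq N$, and its copy $\zeta$. If $y_{j}$ becomes an iterate, the next trial points have the form $y_{j}-t(\nabla h(y_{j})+\zeta)$. Here $t\geq\tl_{K}$ belongs to a list of at most $N$ values that is known before $\zeta$ is drawn. For given $t$ and $j'\leq j$, a return to $y_{j'}$ forces $\zeta$ into a given ball of radius $\ell\delta/\tl_{K}$. Two of the new trial points can be within $\ell\delta$ of each other only if $\|\nabla h(y_{j})+\zeta\|\leq\ell\delta/((1-\beta)\tl_{K})$. A union bound over at most $N(N^{2}+1)$ events gives \eqref{eq:return}.
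\end{proof}

We can now state the main result. Put $p=0$ for rule \eqref{eq:T}, and for rule \eqref{eq:AG} put
\begin{equation}
p=\sup_{\|u\|=1}\PP\left(\|\zeta\|<G_{0}\ \text{ or }\ \langle\zeta,u\rangle^{2}>\theta\rho\|\zeta\|^{2}\right).
\label{eq:p}
\end{equation}

\begin{theorem}
\label{thm:main}
Suppose that A1--A3 hold, and let Algorithm 1 use \eqref{eq:AG} or \eqref{eq:T} with $\theta\in(0,1]$. Let $K\geq1$ and $\epsilon>0$, and assume that
\begin{equation}
8\delta D\leq\theta\rho\,G_{0}^{2}\,\tl_{K}.
\label{eq:delta}
\end{equation}
Then, with probability at least
\begin{equation}
1-\frac{C\sigma}{\epsilon K^{\vartheta}}-Np-e(\delta),
\label{eq:prob}
\end{equation}
the first $K$ iterations use at most $N$ function evaluations and
\[
f(x_{K})-\inf_{x\in\R^{n}}f(x)\leq\epsilon+\delta D.
\]
Here $C$ and $\vartheta$ are as in Lemma \ref{lem:rate}. In case (R), $e(\delta)$ is given by \eqref{eq:return}. In case (P), $e(\delta)\to0$ as $\delta\to0$ with the other data fixed.
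\end{theorem}

\begin{proof}
Make the rule regular by resetting $\nu=\nu_{k}$ whenever $\tl_{k}\leq t\leq\bar{t}$, and run the noisy model with the resulting rule. By \eqref{eq:delta}, we have $v\leq\delta D\leq\nu_{K}/2$. Lemma \ref{lem:drift} shows that at most $N$ points are evaluated. Lemma \ref{lem:rate} and Markov's inequality give $h(x_{K})-h^{*}<\epsilon$, except with probability $C\sigma/(\epsilon K^{\vartheta})$.

The reset does not change \eqref{eq:T}. We claim that, except with probability $Np$, it also changes none of the values of \eqref{eq:AG} used in this run. By a union bound over the evaluated points, outside an event of probability $Np$, we have
\[
\|\zeta_{k}\|\geq G_{0}\quad\text{and}\quad\langle\zeta_{k},a_{k}\rangle^{2}\leq\theta\rho\|\zeta_{k}\|^{2}\|a_{k}\|^{2}\qquad(k<K),
\]
where $a_{k}=\nabla h(x_{k})$. Since $\theta\rho\leq\frac12$, these inequalities imply
\[
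\|g_{k}\|^{2}\geq\tfrac12\|\zeta_{k}\|^{2}\geq\tfrac12G_{0}^{2},\qquad
-\langle a_{k},g_{k}\rangle\leq\tfrac14\theta\rho\|\zeta_{k}\|^{2}\leq\tfrac12\theta\rho\|g_{k}\|^{2}.
\]
For $\tl_{k}\leq t\leq\bar{t}$, the observed increase of the objective is therefore at most
\[
-t\langle a_{k},g_{k}\rangle+\frac{L}{2}t^{2}\|g_{k}\|^{2}+\delta D\leq\left(\tfrac12+\tfrac14+\tfrac14\right)\theta\rho t\|g_{k}\|^{2}.
\]
As $f_{l(k)}$ is at least the current observed value, the maximum in \eqref{eq:AG} equals $\theta$. This proves the claim.

We pass from the noisy model to Algorithm 1 by Lemma \ref{lem:random} in case (R), and by Lemma \ref{lem:periodic} and the portmanteau theorem in case (P). To finish, note that $f(x_{K})-\inf f\leq h(x_{K})-h^{*}+\delta D$.
\end{proof}

Theorem \ref{thm:main} also holds for rule \eqref{eq:GS}, with $p=0$, if $\nu_{k}$ is replaced by $\min\{\nu_{k},\theta\}$ in the definition of $\tl_{k}$ and the constants may also depend on $\sigma$. Indeed, the argument around \eqref{eq:pass} then shows that steps $t\leq\tl_{k}/\beta$ increase the observed value by at most $\theta$ and pass the test. From the first index $k_{0}$ with $\nu_{k_{0}}\leq\theta$, rules \eqref{eq:GS} and \eqref{eq:T} accept the same points. The recursion for $W_{k}$ can thus be started at $k_{0}$, where $H_{k_{0}}\leq H_{0}+2\sigma k_{0}$ and $U_{k_{0}}\leq3\alpha_{0}\beta^{-k_{0}-1}$.

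For $\theta<1$, the first error term in \eqref{eq:prob} is small after $\mathcal{O}((\sigma/\epsilon)^{1/\theta})$ evaluations. Unlike the stationarity bounds in \cite{AG,GS}, this estimate does not involve the Lipschitz constant of $\nabla f$, which grows like $1/\delta$.

For the Rastrigin ripple and large $n$, we may take $G=\sqrt{n}$ and $G_{0}=\sqrt{n}/4$. The coordinates of $\zeta$ are independent, symmetric, bounded by $1$ and of variance $\frac12$, so Hoeffding's inequality makes $q(G_{0})$ and $p$ exponentially small in $n$. If $L$, $\mu$ and $\alpha_{0}$ are fixed and $\sigma$ and $H_{0}$ are proportional to $n$, then $C$ does not depend on $n$. This holds for any funnel satisfying A1, separable or not.

In case (R), suppose that $\theta<1$ and that $Np$ and $N^{3}q(G_{0})$ are small. The theorem then applies until $\nu_{K}$ falls to a constant multiple of $\delta(D+\ell G)$, and the gap at that time is of the same order.

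The next result shows that the restriction $\theta\leq1$ cannot be removed.

\begin{theorem}
\label{thm:summable}
Suppose that A1 and A2(P) hold. Apply Algorithm 1 to $h(x)+\Lambda\delta\psi(x/\delta)$ with any of the rules \eqref{eq:GS}--\eqref{eq:T}, and with fixed parameters such that $\theta>1$. Then, for every $r>0$,
\[
\lim_{\Lambda\to\infty}\ \sup_{K\geq1}\ \limsup_{\delta\to0}\ \PP\left(\max_{k\leq K}\|x_{k}-x_{0}\|\geq r\right)=0.
\]
\end{theorem}

\begin{proof}
Consider the noisy model, in which the gradient noise is now $\Lambda\zeta$. Summing \eqref{eq:armijo} gives
\[
\sum_{k<K}\E[t_{k}\|g_{k}\|^{2}]\leq B:=\frac{1}{\rho}\left(H_{0}+\frac{\sigma\theta}{\theta-1}\right).
\]
Use \eqref{eq:small} with $s=\sqrt{\Lambda}$, and let $q'=q(\Lambda^{-1/2})/(\beta(1-\beta))$, where $q$ refers to $\zeta$. Since $S_{0}\leq q'\alpha_{0}$, the sum $\Sigma=\sum_{k<K}\E t_{k}$ satisfies
\[
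\Sigma\leq2q'\alpha_{0}+q'\Sigma/\beta+B/\Lambda.
\]
As $\Lambda\to\infty$, we have $q'\to0$, so eventually $\Sigma\leq4q'\alpha_{0}+2B/\Lambda$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{k<K}\|x_{k+1}-x_{k}\|\leq\sqrt{B\left(4q'\alpha_{0}+2B/\Lambda\right)}.
\]
The right-hand side is independent of $K$ and tends to zero. Markov's inequality and Lemma \ref{lem:periodic} complete the proof.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:summable} make the trade-off suggested in \cite{AG} precise. For \eqref{eq:GS} and \eqref{eq:T}, in the fine-ripple limit, the gap tends to zero in probability for every ripple strength and every starting density if and only if $\theta\leq1$. These are exactly the values for which $\{\nu_{k}\}$ is not summable, and summability is what gives the $\mathcal{O}(\epsilon^{-2})$ stationarity bound.

\section{Comparison with Other Line-Search Methods}

We now compare the following acceptance rules within Algorithm 1, keeping the labels of \cite{AG}:
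\\[0.2cm]
\noindent\textbf{M}: the monotone rule $\nu=0$.
\\[0.1cm]
\noindent\textbf{NM1}: the rule of Grippo, Lampariello and Lucidi \cite{GLL}, with any memory length.
\\[0.1cm]
\noindent\textbf{NM2}: the rule of Zhang and Hager \cite{ZH}, with any averaging weights.
\\[0.1cm]
\noindent\textbf{NM4}: rule \eqref{eq:AG}.
\\[0.2cm]
The first three have a \emph{non-increasing reference value}. By this we mean that $\nu=R_{k}-f(x_{k})$, where
\begin{equation}
R_{0}=f(x_{0}),\qquad f(x_{k+1})\leq R_{k+1}\leq R_{k}.
\label{eq:reference}
\end{equation}
Our lower bound uses only this property.

The test function is a quadratic funnel covered by randomly placed quadratic wells. Let $\Pi$ be a homogeneous Poisson process in $\R^{n}$ with an average of one point per unit ball. Let $\psi_{1}$ be the convolution of
\[
\psi_{0}(y)=\tfrac12\min\{\dist(y,\Pi),2\}^{2}
\]
with a smooth radial probability density supported in a ball of radius $\varrho\leq1/n$. Given $y$, let $w$ be the nearest point of $\Pi$. We choose $\varrho$ so small that, with probability at least $1-2^{1-n}$,
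\begin{equation}
\psi_{0}(y')=\tfrac12\|y'-w\|^{2}\quad\text{whenever }\|y'-y\|\leq2\varrho.
\label{eq:branch}
\end{equation}
This is possible because the probability of \eqref{eq:branch} does not depend on $y$ and tends to $1-\exp(-2^{n})$ as $\varrho\to0$. Finally, let
\begin{equation}
f(x)=\tfrac12\|x\|^{2}+\Lambda\delta\,\psi_{1}(x/\delta),\qquad x_{0}\text{ uniform in the unit ball}.
\label{eq:example}
\end{equation}
This function is smooth, bounded below, and has a Lipschitz continuous gradient.

Its wells have curvature $1+\Lambda/\delta$. We exclude the case in which a backtracking step size nearly equals the inverse of this curvature. Specifically, we fix $0<\chi<(1-\beta)/(1+\beta)$ and require
\begin{equation}
\left|1-(1+\Lambda/\delta)\alpha_{0}\beta^{j}\right|\geq\chi\qquad\text{for all }j\in\mathbb{Z}.
\label{eq:nonres}
\end{equation}
This holds on intervals of $\delta$ accumulating at zero. Their share on a logarithmic scale tends to one as $\chi\to0$.

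\begin{theorem}
\label{thm:separation}
Fix $\chi$, the parameters of Algorithm 1 with $\theta\in(0,1]$, and $\epsilon\in(0,\frac{1}{10})$. There are positive constants $\Lambda,\delta_{0},N,n_{0},c$ such that the following statements hold for \eqref{eq:example}, for all $n\geq n_{0}$ and all $\delta\leq\delta_{0}$ satisfying \eqref{eq:nonres}. Probabilities are over $\Pi$ and $x_{0}$.
\begin{itemize}
\item[(a)] With probability at least $0.9$, NM4 finds an iterate with $f(x_{k})-\inf f\leq\epsilon$ within $N$ function and gradient evaluations.
\item[(b)] With probability at least $1-e^{-cn}$, every rule satisfying \eqref{eq:reference} gives
\[
\|x_{k}-x_{0}\|\leq4\delta\quad\text{and}\quad f(x_{k})-\inf f\geq\tfrac{1}{10}\qquad\text{for all }k\geq0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Define
\[
J=1+\lceil\log_{1/\beta}2\rceil,\quad
T=\max\left\{\frac{8}{\rho},\,1+\frac{1+2/\beta}{\chi^{J}}\right\},\quad
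T'=\frac{T}{\beta},\quad
\kappa=\frac{\rho\beta}{60\,T'^{3}},\quad
\Lambda=\frac{1}{\kappa}.
\]

\emph{Part (a).} Assumptions A1 and A2(R) hold with $L=\mu=1$, $G=D=2\Lambda$ and $\ell=5$. The point $w\in\Pi$ nearest to the origin has a rotation-invariant law, with density at most the intensity of $\Pi$. On the event \eqref{eq:branch}, we have $\zeta=-\Lambda w$. For $G_{0}=\Lambda/2$, this and the standard bound for spherical caps give
\[
q(G_{0})\leq3\cdot2^{-n},\qquad p\leq3\cdot2^{-n}+2e^{-\theta\rho n/2}.
\]
In particular, A3 holds for large $n$.

The constants in Lemma \ref{lem:rate} are independent of $n$ and $\delta$. Choose $K$ with $2C\sigma/(\epsilon K^{\vartheta})\leq0.05$, which fixes $N$. Next choose $\delta_{0}$ so that every $\delta\leq\delta_{0}$ satisfies \eqref{eq:delta}, $\delta D\leq\epsilon/2$ and $5\delta\leq(1-\beta)\tl_{K}G_{0}$. Then $Np+e(\delta)\leq0.05$ for large $n$. Theorem \ref{thm:main}, applied with $\epsilon/2$, proves (a).

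\emph{Part (b): rescaling.} We may assume that $\varrho\leq\kappa$, $\delta\leq\kappa/80$ and $\alpha_{0}(1+\Lambda/\delta)\geq1$. Put $y_{k}=x_{k}/\delta$ and
\[
F(y)=\frac{f(\delta y)}{\Lambda\delta}=\frac{\kappa\delta}{2}\|y\|^{2}+\psi_{1}(y),
\]
and divide the reference values $R_{k}$ by $\Lambda\delta$ as well. Let $w\in\Pi$ be nearest to $y_{0}$. Replacing $\psi_{0}$ by $\frac12\|\cdot-w\|^{2}$ in the definition of $F$ gives a quadratic
\[
P(y)=P(z)+\frac{\lambda}{2}\|y-z\|^{2},\qquad\lambda=1+\kappa\delta,\quad z=w/\lambda,
\]
with $F\leq P$ everywhere. Let $\mathcal{S}$ be the segment of length $4T'$, centered at $z$, on the line through $y_{0}$ and $z$.

Consider the event that all of the following hold:
\begin{itemize}
\item $\|x_{0}\|\geq\frac34$, and \eqref{eq:branch} holds at $y_{0}$;
\item $1-\kappa\leq\|y_{0}-w\|\leq1+\kappa$;
\item no point of $\Pi\setminus\{w\}$ is within distance $1-\kappa$ of $\mathcal{S}$.
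\end{itemize}
Given $y_{0}$ and $w$, the other points form a Poisson process outside a ball. Covering the $(1-\kappa)$-neighborhood of $\mathcal{S}$ by balls of radius $1-\kappa/2$, we find that the event fails with probability at most
\[
(3/4)^{n}+2^{1-n}+(1-\kappa)^{n}+\exp\left(-(1+\kappa)^{n}\right)+(4T'/\kappa+2)(1-\kappa/2)^{n}.
\]
This is at most $e^{-cn}$ for large $n$. We work on this event from now on.

Let $u_{k}=\|y_{k}-z\|$ and $\tau_{k}=(1+\Lambda/\delta)t_{k}$. Since $\|z-w\|\leq\kappa\delta\|w\|\leq3\kappa$, we have $u_{0}\in[\frac12,2]$. If $F=P$ near $y_{k}$, the trial point with scaled step $\tau$ is $y=z+(1-\tau)(y_{k}-z)$, and the test is
\begin{equation}
F(y)\leq R_{k}-\rho\lambda\tau u_{k}^{2}.
\label{eq:microtest}
\end{equation}
As $F\leq P$ and $\rho<\frac12$, every $\tau\leq1$ passes. Hence $\tau_{k}\geq\beta$ as long as $F=P$ near $y_{0},\ldots,y_{k}$. On the other hand, the funnel term of $F$ is convex, with gradient of norm at most $\kappa$ at $y_{0}$. So \eqref{eq:microtest} and $R_{k}\leq F(y_{0})$ imply
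\begin{equation}
\psi_{1}(y_{k+1})\leq\psi_{1}(y_{0})+\kappa\|y_{k+1}-y_{0}\|-\rho\tau_{k}u_{k}^{2}.
\label{eq:drop}
\end{equation}
Here $\psi_{1}(y_{0})\leq\frac12+2\kappa\leq1$. For $k=0$, it follows that $\tau_{0}u_{0}(\rho u_{0}-\kappa)\leq1$, and so $\tau_{0}\leq8/\rho\leq T$.

We prove by induction on $k$ that $y_{j}\in\mathcal{S}$ and $F=P$ near $y_{j}$ for $j\leq k$, and that $\tau_{j}\leq T$ for $j<k$. This is true for $k=0$. Assume it for $k$.

\emph{The next iterate stays in the well.} We have $\tau_{k}\leq T'$. Also, $u_{k}\leq u_{0}\leq2$ because $F(y_{k})\leq F(y_{0})$. Thus $y_{k+1}\in\mathcal{S}$. If $u_{k}\leq1/(2T')$, then
\[
\|y_{k+1}-w\|\leq\tfrac12+3\kappa\leq1-5\kappa.
\]
Otherwise, \eqref{eq:drop} and $|\psi_{0}-\psi_{1}|\leq2\kappa$ give
\[
\psi_{0}(y_{k+1})\leq\frac12+4\kappa+4T'\kappa-\frac{\rho\beta}{4T'^{2}}<\frac12-5\kappa\leq\frac12(1-5\kappa)^{2}.
\]
Then $y_{k+1}$ is within $1-5\kappa$ of a point of $\Pi$, and this point must be $w$. In both cases, $w$ is a nearest point of $\Pi$ throughout the ball of radius $2\kappa$ about $y_{k+1}$. Therefore $F=P$ near $y_{k+1}$.

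\emph{The step size stays bounded.} For $j\leq k$, write $R_{j}=P(z)+\frac{\lambda}{2}r_{j}^{2}$ with $r_{j}\geq0$. Then $r_{j}$ is non-increasing, $r_{0}=u_{0}$, and
\[
u_{j+1}=|1-\tau_{j}|\,u_{j}\leq r_{j}.
\]
By \eqref{eq:nonres}, all $u_{j}$ are positive. Since $F\leq P$, a trial step passes \eqref{eq:microtest} at iteration $j$ whenever $(1+\tau)u_{j}\leq r_{j}$.

Let $i\leq k$ be the last index with $(1+2/\beta)u_{i}\geq r_{i}$. For $i<j\leq k$, all trial steps $\tau\leq2/\beta$ pass, so $\tau_{j}\geq\min\{\tau_{j-1}/\beta,2\}$. Because $\tau_{i}\geq\beta$, at most $J$ of the numbers $\tau_{i},\ldots,\tau_{k}$ are smaller than $2$. These satisfy $|1-\tau_{j}|\geq\chi$, and the others satisfy $|1-\tau_{j}|\geq1$. Consequently,
\[
u_{k}\geq\chi^{J}u_{i}\geq\frac{\chi^{J}r_{k}}{1+2/\beta},\qquad\text{and so}\qquad\tau_{k}\leq1+\frac{r_{k}}{u_{k}}\leq T.
\]
This completes the induction.

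For every $k$, we now have $\|x_{k}-x_{0}\|\leq\delta(u_{k}+u_{0})\leq4\delta$. Hence $\|x_{k}\|\geq\frac12$ and $f(x_{k})\geq\frac18$, whereas $\inf f\leq f(0)\leq2\Lambda\delta\leq\frac{1}{40}$.
\end{proof}

By a union bound, multi-start with M, NM1 or NM2 needs at least $e^{cn}/2$ uniform starting points to reduce the gap below $1/10$ with probability $1/2$, even if every run continues indefinitely. On the same function, a single run of NM4 reaches accuracy $\epsilon$ with a number of evaluations that does not depend on $n$. Neither $\Lambda$ nor $\delta$ has to change with $n$.

\section{Conclusion}

In this paper, we showed that Metropolis-based non-monotone line searches find near-global minimizers of funnels covered by fine symmetric ripples. The relaxation term keeps the steps longer than the wells, which turns the ripple gradient into noise, and the Armijo test with $\rho<1/2$ prevents a first-order uphill bias. For $\theta<1$, a global optimality gap of $\epsilon$ is reached in $\mathcal{O}(\epsilon^{-1/\theta})$ evaluations, and $\theta=1$ is the threshold for convergence in the fine-ripple limit. We also proved an exponential separation between the rule of \cite{AG} and multi-start with the classical rules.

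Several questions remain open. Our results concern steepest-descent directions and $\rho<1/2$, whereas the experiments in \cite{AG,GS} use BFGS directions and $\rho=1/2$. For periodic ripples, we have not quantified how small $\delta$ must be, so we make no claim about the particular values of $\delta$ in the standard benchmarks. The bound for \eqref{eq:AG} is informative only when $Np$ is small. Finally, Theorem \ref{thm:summable} lets $\delta\to0$ for each fixed $K$, and does not describe arbitrarily long runs at a fixed $\delta$.

\begin{thebibliography}{99}

\bibitem{AG} Z. Aminifard and G. N. Grapiglia, \emph{A non-monotone line-search method for minimizing functions with spurious local minima}, arXiv:2502.19319, 2025.

\bibitem{Berahas} A. S. Berahas, L. Cao, and K. Scheinberg, \emph{Global convergence rate analysis of a generic line search algorithm with noise}, SIAM J. Optim., 31 (2021).

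\bibitem{Blumenthal} A. Blumenthal, \emph{Statistical properties for compositions of standard maps with increasing coefficient}, Ergodic Theory Dynam. Systems, 41 (2021).

\bibitem{Chen} X. Chen, Z. S. Wu, and M. Hong, \emph{Understanding gradient clipping in private SGD: A geometric perspective}, in Advances in Neural Information Processing Systems, 2020.

\bibitem{Chung} K. L. Chung, \emph{On a stochastic approximation method}, Ann. Math. Statist., 25 (1954).

\bibitem{GerberBornn} M. Gerber and L. Bornn, \emph{Improving simulated annealing through derandomization}, arXiv:1505.03173, 2015.

\bibitem{GS} G. N. Grapiglia and E. W. Sachs, \emph{A generalized worst-case complexity analysis for non-monotone line searches}, Numer. Algorithms, 87 (2021).

\bibitem{GLL} L. Grippo, F. Lampariello, and S. Lucidi, \emph{A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal., 23 (1986).

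\bibitem{Jin} C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, \emph{On the local minima of the empirical risk}, in Advances in Neural Information Processing Systems, 2018.

\bibitem{KongTao} L. Kong and M. Tao, \emph{Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function}, in Advances in Neural Information Processing Systems, 2020.

\bibitem{Mohtashami} A. Mohtashami, M. Jaggi, and S. U. Stich, \emph{Special properties of gradient descent with large learning rates}, arXiv:2205.15142, 2022.

\bibitem{Ozgul} G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, and S. Chakrabarti, \emph{Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions}, arXiv:2611.12769, 2026.

\bibitem{Paquette} C. Paquette and K. Scheinberg, \emph{A stochastic line search method with expected complexity analysis}, SIAM J. Optim., 30 (2020).

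\bibitem{Risteski} A. Risteski and Y. Li, \emph{Algorithms and matching lower bounds for approximately-convex optimization}, in Advances in Neural Information Processing Systems, 2016.

\bibitem{Sachs} E. W. Sachs and S. M. Sachs, \emph{Nonmonotone line searches for optimization algorithms}, Control Cybernet., 40 (2011).

\bibitem{ZH} H. Zhang and W. W. Hager, \emph{A nonmonotone line search technique and its application to unconstrained optimization}, SIAM J. Optim., 14 (2004).

\end{thebibliography}

\end{document}
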